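# INVERSE THEOREMS FOR CONVERGENCE RATES OF SPLINE POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Huang (2004) gave two spline priors whose posteriors converge at the rate $n^{-s/(1+2s)}$ when the true function has $s$ bounded derivatives. We ask at which true functions such priors can do better. In Gaussian regression with uniform design on $[0,1]$, consider any fixed prior on splines with simple knots under which close knots are exponentially unlikely and the order or the derivatives are controlled. If the posterior converges at the rate $n^{-t/(1+2t)}$ and $t-1/2$ is not an integer, then either the true function is in $B^t_{2,\infty}$, or its Sobolev exponent is $s+1/2$ for an integer $s$ and its $s$th derivative has a jump, in a local $L_2$ sense. The same holds in density estimation with uniformly bounded log densities. For Huang's regression prior we find the exponent of the rate at every true function strictly within the known bound. For Huang's log-spline prior the same formula holds at every bounded log density whose Sobolev exponent is outside the intervals $(r,r+1/2)$, $r=1,2,\ldots$. Inside these intervals that prior can lose a power of $n$, and we find the largest loss.

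**1. Introduction.** Most results on posterior convergence rates say that smoothness of the true function is sufficient for a certain rate. General theorems of this kind are due to Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001). Huang (2004) mixed over the number of equally spaced knots, the order of the spline and a bound on its derivatives, and obtained the optimal rate on $W^s_\infty[0,1]$ for all positive integers $s$. For later work on adaptive spline priors, see Ghosal, Lember and van der Vaart (2008), Belitser and Serra (2014) and Shen and Ghosal (2015). Gao and Zhou (2016) obtained exact adaptation on Sobolev balls with block priors. Smoothness is not necessary for a fast rate, however: van der Pas and Ročková (2017) obtained nearly parametric rates at step functions whose jumps lie on a coarse grid.

Less is known in the converse direction. Castillo (2008) gave a method for proving lower bounds and applied it to Gaussian priors. Arbel, Gayraud and Rousseau (2013) gave lower bounds for a sieve prior in white noise. Rousseau and Szabó (2020) described general sieve posteriors in terms of the approximation errors of the models. For point estimators, the set on which a given rate is attained is called a maxiset [Kerkyacharian and Picard (2000)]. Autin, Le Pennec, Loubes and Rivoirard (2010) showed that maxisets for penalized model selection in white noise are approximation spaces, and that for nested wavelet sieves they are the Besov spaces $B^t_{2,\infty}$.

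To identify the approximation space of a spline prior, one needs an inverse theorem. The classical ones concern splines of one fixed order. They either stop at the smoothness of the splines themselves, or assume a good approximation on every partition in a suitably mixing sequence; see DeVore and Richards (1973), Schumaker [(1981), Chapter 6] and DeVore and Lorentz [(1993), Chapter 12]. A posterior needs only one good partition at each scale, and it may change the order from one scale to the next.

This paper proves an inverse theorem for that situation. If spline approximations beat the Sobolev exponent of their limit, then their order must stabilize, and their significant knots must converge to jumps of a derivative of the limit. This gives a lower bound for a large class of priors, with no regularity condition on the true function. For Huang's priors it leads to a formula for the exponent of the rate, which allows the set of jumps to be infinite or dense. The formula does not track logarithmic factors.

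We use the following setup. The unknown function $g$ is defined on $[0,1]$, and $g_o$ is its true value.

- In density estimation, $X_1,\ldots,X_n$ is a sample from the density $e^g$, and $d(g,g_o)=\|e^{g/2}-e^{g_o/2}\|_2$.
- In regression, we observe $X_i$ and $Y_i=g(X_i)+\sigma W_i$ for $i\le n$. The $X_i$ are uniform on $[0,1]$, the $W_i$ are standard normal, all are independent and $\sigma$ is known. Here $d(g,g_o)=\|g-g_o\|_2$.

The prior $\Pi$ never depends on $n$, and $\Pi_n$ denotes the posterior. We call $\varepsilon_n$ a *rate* at $g_o$ if $\Pi_n(d(g,g_o)>M_n\varepsilon_n)\to0$ in probability whenever $M_n\to\infty$.

Let $\Delta_h^r$ be the $r$th forward difference with step $h$, and let

$$\omega_r(g,h)=\sup_{0<h'\le \min(h,1/r)}\|\Delta^r_{h'}g\|_{L_2[0,1-rh']}.$$

A function $g\in L_2$ is in $B^t_{2,\infty}$ if $\omega_r(g,h)=O(h^t)$ for some integer $r>t$, or equivalently for all such $r$. We will compare

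$$t^*(g_o)=\sup\{t>0: n^{-t/(1+2t)}\text{ is a rate at }g_o\}\quad\text{and}\quad u(g_o)=\sup\{t>0:g_o\in B^t_{2,\infty}\},$$

where $\sup\emptyset=0$. The number $u(g_o)$ is the *Sobolev exponent*; it is unchanged if $B^t_{2,\infty}$ is replaced by $W_2^t$.

A *spline of order* $q\ge1$ is a function $P+\sum_{z\in Z}b(z)(\cdot-z)_+^{q-1}$, where $P$ is a polynomial of degree less than $q$, $Z\subset(0,1)$ is a finite set of knots and $y_+^0=1\{y\ge0\}$. Thus all knots are simple. Let $S_{k,q}$ be the space of splines of order $q$ with knots $1/k,\ldots,(k-1)/k$.

Finally, let $s\geq 0$ be an integer and let $\mathcal P_s$ be the polynomials of degree at most $s$. We call $x\in(0,1)$ a *break point of order* $s$ of $g$, with size $b(x)\ne0$, if

$$(1)\qquad \inf_{P\in\mathcal P_s}\|g-P-b(x)(\cdot-x)_+^s\|_{L_2[x-h,x+h]}=o(h^{s+1/2})\qquad\text{as }h\to0.$$

The size is unique, because the distance from $(\cdot-x)_+^s$ to $\mathcal P_s$ on this interval is a positive constant times $h^{s+1/2}$. For a piecewise smooth $g$, (1) says that $D^sg$ is the lowest derivative that jumps at $x$, and that it jumps by $s!\,b(x)$.

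Section 2 treats density estimation and gives an example in which a power of $n$ is lost. Section 3 treats regression and gives an example with a dense set of jumps. Section 4 contains all the proofs.

## 2. Density estimation.

2.1. *Theorems.* We begin with a lower bound for general spline priors. Fix an integer $q_0\geq1$. Let $\mathcal S_K$ be the set of splines $g$, of any order $q$, such that

- the knots cut $[0,1]$ into intervals of length at least $1/K$, and
- either $q\le q_0$ or $\max_{0\le r<q}\|D^rg\|_\infty\le K$.

ASSUMPTION 1. *There are $q_0$ and constants $c,C>0$ such that $\Pi(\mathcal S_K)\ge1-Ce^{-cK}$ for all $K\ge1$.*

THEOREM 1. *In density estimation, suppose that $g_o$ is bounded, that Assumption 1 holds and that $\Pi(\|g\|_\infty\le M)=1$ for some $M$. Let $t>0$ with $t-1/2\notin\mathbb Z$, and suppose that $n^{-t/(1+2t)}$ is a rate at $g_o$. Then one of the following holds:*

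(a) *$g_o\in B^t_{2,\infty}$;*

(b) *for some integer $s$ with $0\le s<t-1/2$, we have $u(g_o)=s+1/2$ and $g_o$ has a break point of order $s$.*

Note:

1. Assumption 1 holds for splines of a fixed order with a geometric or Poisson number of equally spaced knots, whatever the prior on the coefficients. It also allows random knot positions, provided the knots are separated as required.
2. The theorem implies that $t^*(g_o)\le u(g_o)$ at every $g_o$ without break points. This includes half-integer exponents, such as a continuous $g_o$ with $u(g_o)=1/2$.

Next we describe the prior in Lemma 1 of Huang (2004). For a triple $j=(k,q,L)$ of positive integers, let

$$\mathcal G_j=\Big\{g\in S_{k,q}:\int e^g=1,\ \max_{0\le r<q}\|D^rg\|_\infty\le L\Big\}.$$

Parametrize $\mathcal G_j$ by the B-spline coefficients, centered to have sum zero. Let $\pi_j$ be Lebesgue measure in these coordinates, normalized to be a probability. The prior is $\Pi=\sum_ja_j\pi_j$, where for some $c,C>0$,

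$$(2)\qquad ce^{-C\kappa_j}\le a_j\le Ce^{-c\kappa_j}$$

and

$$(3)\qquad \kappa_j=(k+q)(q+L).$$

Huang's weights, given by (2), (3) and (7) of that paper, are of this form. Our $k$ counts cells, so it is Huang's $k+1$. We use nothing else about the weights.

To state the rate in case (b), put

$$\nu=1/2\ \text{ if } s=0,\qquad \nu=1\ \text{ if } s\ge1.$$

Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. Call a finite, possibly empty, set $F$ of break points of order $s$ of $g$ *$k$-admissible* if each interval $[(a-1/2)/k,(a+1/2)/k)$, $a\in\mathbb Z$, contains at most one of its points. Write

$$g^F=g-\sum_{x\in F}b(x)(\cdot-x)_+^s.$$

Define

$$(4)\qquad E_s(g,k)=\inf_F\Big\{\omega_{s+1}(g^F,1/k)+k^{-s-1/2}\Big(\sum_{x\in F}b(x)^2\langle kx\rangle^{2\nu}\Big)^{1/2}\Big\},$$

where $F$ runs over the $k$-admissible sets, and

$$v_s(g)=\sup\Big\{v\geq 0:\min_{k\le K}E_s(g,k)=O(K^{-v})\Big\}.$$

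The first term in (4) is the roughness left after some jumps are removed. The second is the cost of moving those jumps to the grid. If $u(g)=s+1/2$, the choice $F=\emptyset$ shows that $v_s(g)\ge u(g)$, with equality if $g$ has no break point of order $s$.

THEOREM 2. *Let $\Pi$ be the prior above, let $g_o$ be any bounded log density and let $u=u(g_o)$.*

(i) *If $u=s+1/2$ for an integer $s\ge0$, then $t^*(g_o)=v_s(g_o)$.*

(ii) *If $r<u<r+1/2$ for an integer $r\ge1$, then $\tau(u)\le t^*(g_o)\le u$, where*

$$\tau(u)=\max\Big(r,\ \frac{u}{r+3/2-u}\Big).$$

(iii) *For every other $u\in[0,\infty]$, $t^*(g_o)=u$.*

Theorems 1 and 2 are proved in Sections 4.1 and 4.2.

Theorem 2 shows exactly how far Huang's Lemma 1 extends, apart from factors $n^{o(1)}$. For a positive integer $m$, we have $t^*(g_o)\ge m$ if and only if either $u\ge m$, or $u=s+1/2$ for an integer $s$ and $v_s(g_o)\ge m$. The exponent $m$ cannot be improved at any function with $u=m$.

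2.2. *Example: a cusp.* In case (ii) we have $\tau(u)<u$. The following example shows that the lower value is attained.

LEMMA 1. *Let $r\ge1$ be an integer and let $r<u<r+1/2$. Let $e^{g_o}$ be the density proportional to $\exp(x^{u-1/2})$. Then $u(g_o)=u$, and $t^*(g_o)=\tau(u)$ for the prior of Theorem 2.*

The proof is in Section 4.3.

Note:

1. For the density proportional to $\exp(x^{3/4})$, the Sobolev exponent corresponds to the rate $n^{-5/14}$. The posterior attains no power of $n$ better than $n^{-1/3}$.
2. Since $\tau$ is continuous, for every $v\in(r,r+1/2)$ there is a log density in $W_2^v$ at which the prior misses the minimax rate $n^{-v/(1+2v)}$ by a power of $n$.
3. The loss comes from the term $(k+q)L$ in (3), which is produced by the factor $e^{L/2}$ in Huang's covering constant $A_j$. The regression weights have no such term.

## 3. Regression.

3.1. *Theorems.* In regression the general lower bound needs no boundedness.

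THEOREM 3. *In regression, suppose that $g_o\in L_2[0,1]$ and that Assumption 1 holds. Let $t>0$ with $t-1/2\notin\mathbb Z$, and suppose that $n^{-t/(1+2t)}$ is a rate at $g_o$. Then* (a) *or* (b) *of Theorem 1 holds.*

The prior in Lemma 5 of Huang (2004) uses a known constant $M$. For $j=(k,q,L)$, let

$$\mathcal G_j=\Big\{g\in S_{k,q}:\|g\|_\infty\le M,\ \max_{0\le r<q}\|D^rg\|_\infty\le L\Big\},$$

and let $\pi_j$ be the uniform distribution on this convex body. Let $\Pi=\sum_ja_j\pi_j$, where (2) holds with

$$(5)\qquad \kappa_j=(k+q)q+L.$$

The weights given by (17), (18) and (22) of Huang (2004) are of this form.

THEOREM 4. *For this prior and every $g_o$ with $\|g_o\|_\infty<M$,*

$$t^*(g_o)=\begin{cases}v_s(g_o),&\text{if }u(g_o)=s+1/2\text{ for an integer }s\ge0,\\ u(g_o),&\text{otherwise.}\end{cases}$$

Theorems 3 and 4 are proved together with Theorems 1 and 2.

3.2. *Example: dense jumps.* Fix $\alpha>1$. For a prime $p$, let

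$$G_p=\sum_{l\ge1}G_{p,l},\qquad G_{p,l}(x)=p^{-\alpha l}\sum_{0<a<p^l,\ p\nmid a}1\{x\ge a/p^l\}.$$

Then $G_p$ is bounded and increasing, and its jumps are dense in $[0,1]$.

LEMMA 2. *Let $p_1,\ldots,p_J$ be distinct primes. Let $g_o$ be a positive multiple of $G_{p_1}+\cdots+G_{p_J}$ with $\|g_o\|_\infty<M$. Then $u(g_o)=1/2$, and for the prior of Theorem 4,*

$$t^*(g_o)=\frac12+\frac{\alpha-1/2}{J}.$$

The proof is in Section 4.4. The lemma shows that case (b) occurs, with an arbitrarily large gain over the Sobolev exponent. Comparing $J=1$ with $J=2$ also shows that the set $\{g_o:t^*(g_o)\ge\alpha\}$ is not convex, unlike the maxisets of nested wavelet sieves.

## 4. Proofs.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $g_o$, the prior, $\sigma$ and any fixed exponents. Distances from a function to a set are in $L_2$.

We use three elementary estimates. First, suppose that $g$ and $g_o$ are bounded by a fixed constant, and consider the corresponding laws of one observation. In both models:

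- their Hellinger distance lies between $c\|g-g_o\|_2$ and $C\|g-g_o\|_2$;
- their Kullback–Leibler divergence and the second moment of their log likelihood ratio are at most $C\|g-g_o\|_2^2$.

In density estimation, the divergence bound follows by writing it as $\int e^{g_o}\{e^{g-g_o}-1-(g-g_o)\}$.

Second, if $e^{g_o}$ is a density and $g$ and $g_o$ are bounded by a fixed constant, then

$$(6)\qquad \Big|\log\int e^g\Big|\le\min\big(\|g\|_\infty,\ C\|g-g_o\|_2\big).$$

Third, for fixed $A\ge1$ and $|x-z|\le h$,

$$(7)\qquad \|(\cdot-x)_+^s-(\cdot-z)_+^s\|_{L_2[z-Ah,z+Ah]}\le Ch^{s+1/2}(|x-z|/h)^\nu.$$

4.1. *Proof of Theorems 1 and 3.* We first show that a posterior rate forces an approximation rate. We then show that the order of the approximating splines stabilizes, and finally we follow their knots.

In regression, let $\mathcal B(\varepsilon)=\{g:\|g-g_o\|_2\le\varepsilon\}$. In density estimation, add the condition $\|g\|_\infty\le M_1$, where $M_1\geq\|g_o\|_\infty$ is fixed. For Theorem 1 take $M_1=\max(M,\|g_o\|_\infty)$. The next lemma is a nonasymptotic form of the device used by Castillo (2008), which rests on the denominator bound of Ghosal, Ghosh and van der Vaart (2000).

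LEMMA 3. *There is $C_0$ with the following property. If $y\ge1$, $\Pi(\mathcal B(\sqrt{y/n}))\ge e^{-y}$ and $\mathbb E\,\Pi_n(A^c)\le1/8$, then $\Pi(A)\ge e^{-C_0y}$.*

PROOF. Let $\ell(g)$ be the log likelihood ratio of $g$ to $g_o$ for the whole sample. For $g\in\mathcal B(\sqrt{y/n})$ we have $\mathbb E|\ell(g)|\le Cy$. In density estimation this follows from the two moment bounds above. In regression it follows from

$$\ell(g)=\frac1\sigma\sum_iW_i(g-g_o)(X_i)-\frac1{2\sigma^2}\sum_i(g-g_o)^2(X_i).$$

Apply Jensen's inequality to the prior conditioned on this ball, and then Markov's inequality. With probability at least $3/4$,

$$\int e^\ell\,d\Pi\ge e^{-(1+4C)y}.$$

By Markov's inequality, each of the events $\int_Ae^\ell\,d\Pi\le4\Pi(A)$ and $\Pi_n(A)\ge1/2$ also has probability at least $3/4$. The three events intersect, so $8\Pi(A)\ge e^{-(1+4C)y}$. □

Write $\varepsilon_n=n^{-t/(1+2t)}$ and $\beta=1/(1+2t)$, so that $n\varepsilon_n^2=n^\beta$. If $\varepsilon_n$ is a rate, there are $M_2$ and $n_0$ such that

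$$(8)\qquad \mathbb E\,\Pi_n(d(g,g_o)>M_2\varepsilon_n)\le1/8\qquad\text{for all }n\ge n_0.$$

Otherwise a sufficiently slowly increasing sequence $M_n$ would contradict the definition of a rate. We now use an induction over sample sizes, an idea familiar from maxiset theory.

LEMMA 4. *Consider regression, or density estimation with the boundedness conditions of Theorem 1. Let $\mathcal T_K$ be increasing sets with $\Pi(\mathcal T_K)\ge1-Ce^{-cK}$. If $\varepsilon_n$ is a rate, then $\operatorname{dist}(g_o,\mathcal T_K)=O(K^{-t})$.*

PROOF. After enlarging $M_2$, (8) gives $\mathbb E\,\Pi_n(\mathcal B(M_2\varepsilon_n)^c)\le1/8$ for $n\geq n_0$. Choose an integer $N\ge2$ with $N^\beta\ge C_0$. Put $n_i=n_0N^i$ and $y_i=Hn_i^\beta$, where $H\ge\max(1,M_2^2N)$. We claim that for $H$ large enough,

$$(9)\qquad \Pi\big(\mathcal B(\sqrt{y_i/n_i})\big)\ge e^{-y_i}\qquad\text{for all }i\ge0.$$

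For $i=0$ this holds when $H$ is large. If it holds for $i$, Lemma 3 gives

$$\Pi(\mathcal B(M_2\varepsilon_{n_i}))\ge e^{-C_0y_i}\ge e^{-y_{i+1}}.$$

Since $M_2\varepsilon_{n_i}\le\sqrt H\,\varepsilon_{n_{i+1}}=\sqrt{y_{i+1}/n_{i+1}}$, it holds for $i+1$.

By (9), the ball $\mathcal B(\sqrt H\varepsilon_{n_i})$ meets $\mathcal T_{Cy_i}$ for a suitable $C$. Its radius is a constant times $y_i^{-t}$, and $y_{i+1}/y_i$ is constant. The result follows by monotonicity in $K$. □

LEMMA 5. *Let $t>0$ with $t-1/2\notin\mathbb Z$. Suppose that $g_i\in\mathcal S_{2^i}$ has order $q_i$ and that $\|g_o-g_i\|_2\le C2^{-it}$ for all large $i$. If $g_o\notin B^t_{2,\infty}$, there is an integer $s$ with $0\le s<t-1/2$ such that $u(g_o)=s+1/2$ and $q_i=s+1$ for all large $i$.*

PROOF. Fix an integer $r\ge\max(q_0,t+1)$, and put $\delta_i=2^{-i}/r$. Let $Z_i$ be the set of knots of $g_i$, with coefficients $b_i(z)$.

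Suppose first that $q_i\le r$. Then $\Delta_h^r$ annihilates the polynomial part of $g_i$. The function $\Delta_h^r(\cdot-z)_+^{q_i-1}$ vanishes outside $[z-rh,z]$, and it equals $h^{q_i-1}$ times a fixed function of $(\cdot-z)/h$. For $h\le\delta_i$ these intervals do not overlap and lie in $[0,1-rh]$. Hence

$$(10)\qquad \omega_r(g_i,h)=C_{r,q_i}\Big(\sum_{z\in Z_i}b_i(z)^2\Big)^{1/2}h^{q_i-1/2}\qquad\text{for }h\le\delta_i.$$

In this case put $\rho_i=2^{t-q_i+1/2}$.

If $q_i>r$, then $\|D^rg_i\|_\infty\le2^i$. So $\omega_r(g_i,h)\le2^ih^r\le2^{-it}$ for $h\le\delta_i$. In this case put $\rho_i=0$.

Let $w_i=2^{it}\omega_r(g_o,\delta_i)$. We have $|\omega_r(g_o,h)-\omega_r(g_i,h)|\le2^r\|g_o-g_i\|_2$. Use this with the same $g_i$ at the three steps $\delta_i$, $\delta_{i+1}$ and $\delta_{i+2}$. In both cases we get, for a constant $C_1$ and all large $i$,

$$(11)\qquad |w_{i+1}-\rho_iw_i|\le C_1,\qquad |w_{i+2}-\rho_iw_{i+1}|\le C_1.$$

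The $\rho_i$ lie in a finite set that does not contain $1$. Add $1$ to this set, and let $\eta$ be the least distance between two of its points. Compare the second inequality in (11) with the first inequality at $i+1$. This gives

$$(12)\qquad w_{i+1}>2C_1/\eta\quad\Longrightarrow\quad\rho_{i+1}=\rho_i.$$

Since $g_o\notin B^t_{2,\infty}$, the sequence $w_i$ is unbounded. Let $i+1$ be the first index at which it exceeds a sufficiently high level. By (11), $w_{i+1}>w_i>2C_1/\eta$. We must have $\rho_i\ge1+\eta$, since otherwise $w_{i+1}\le(1-\eta)w_i+C_1<w_i$. Now (12) gives $\rho_{i+1}=\rho_i$, and (11) gives $w_{i+2}>w_{i+1}$.

By induction, $\rho_l$ has the same value $\rho>1$ for all $l\ge i$. So $q_l$ is a constant $s+1$, with $s<t-1/2$. Summing (11) gives

$$|\rho^{i-l}w_l-w_i|\le C_1/(\rho-1)<w_i/2\qquad\text{for }l\ge i.$$

Thus $\omega_r(g_o,\delta_l)$ lies between two positive multiples of $2^{-l(s+1/2)}$, and $u(g_o)=s+1/2$. □

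LEMMA 6. *Let $t>s+1/2$ and $h_i=2^{-i}/8$. Suppose that for all large $i$,*

$$g_i=P_i+\sum_{z\in Z_i}b_i(z)(\cdot-z)_+^s\in\mathcal S_{2^i},\qquad P_i\in\mathcal P_s,\qquad \|g_o-g_i\|_2\le C2^{-it}.$$

*Then for each large $i$ there are numbers $R(z)\ge0$, $z\in Z_i$, with*

$$(13)\qquad \Big(\sum_{z\in Z_i}R(z)^2\Big)^{1/2}\le C2^{-i(t-s-1/2)},$$

*such that each $z\in Z_i$ is of one of the following two types:*

(I) *$|b_i(z)|\le CR(z)$;*

(II) *$g_o$ has a break point $x=x(z)$ of order $s$ with $|x-z|\le h_i$ and*

$$|b(x)-b_i(z)|+|b(x)|\,(|x-z|/h_i)^\nu\le CR(z).$$

PROOF. We first compare two splines with one knot each. For $|\lambda|\le1$, let $\psi_\lambda$ be the class of $(y-\lambda)_+^s$ in the Hilbert space $L_2[-1,1]/\mathcal P_s$. We claim that

$$(14)\qquad \operatorname{dist}(\psi_0,\mathbb R\psi_\lambda)\ge c|\lambda|^\nu.$$

For $|\lambda|\ge1/2$, restrict to $(-1/2,1/2)$, where $(y-\lambda)_+^s$ is a polynomial and $y_+^s$ is not. For $0<|\lambda|\le1/2$ the distance is positive and continuous in $\lambda$, so only $\lambda\to0$ remains.

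- If $s=0$, the squared distance is $|\lambda|/(1+|\lambda|)$.
- If $s\ge1$, then $\psi_\lambda=\psi_0-s\lambda\psi'+o(\lambda)$, where $\psi'$ is the class of $y_+^{s-1}$. The classes $\psi_0$ and $\psi'$ are linearly independent.

This proves (14). Also $\|\psi_\lambda-\psi_0\|\le C|\lambda|^\nu$ by (7), and $\|\psi_\lambda\|\ge c$ for $|\lambda|\le1/2$. Hence there is $C_2$ such that, whenever $\|b\psi_0-b'\psi_\lambda\|\le e$,

$$(15)\qquad |b|\,|\lambda|^\nu\le C_2e,\qquad\text{and}\qquad |b-b'|\le C_2e\ \text{ if }|\lambda|\le1/2.$$

Now fix $i$. For $z\in Z_i$ and $l\ge i$, let

$$I_z=[z-2h_i,z+2h_i],\qquad e_l(z)=h_l^{-s-1/2}\|g_{l+1}-g_l\|_{L_2(I_z)},\qquad R(z)=\sum_{l\ge i}e_l(z).$$

The intervals $I_z$ are disjoint subsets of $[0,1]$. Minkowski's inequality and $t>s+1/2$ therefore give (13).

Suppose that $|b_i(z)|>4C_2R(z)$. We show that $z$ is of type (II). Starting from $z_i=z$, we construct knots $z_l\in Z_l$ whose coefficients $b_l=b_l(z_l)$ satisfy

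$$(16)\qquad z_{l+1}=z_l+\lambda_lh_l,\qquad |\lambda_l|^\nu\le\frac{4C_2e_l(z)}{3|b_i|}<\frac13,\qquad |b_{l+1}-b_l|\le C_2e_l(z).$$

Suppose that $z_i,\ldots,z_l$ have been found. Then $|b_l|\ge3|b_i|/4$ and $|z_l-z|\le h_i$, so $[z_l-h_l,z_l+h_l]\subset I_z$. On this interval the only knot of $g_l$ is $z_l$. The knots of $g_{l+1}$ are at least $4h_l$ apart, so at most one lies in the interval. Write it as $z_l+\lambda_lh_l$, with coefficient $b'$. If there is none, put $\lambda_l=1$ and $b'=0$.

Rescaling the interval to $[-1,1]$ gives $\|b_l\psi_0-b'\psi_{\lambda_l}\|\le e_l(z)$. The first part of (15) gives the bound on $\lambda_l$ in (16). In particular the knot exists, and we call it $z_{l+1}$. The second part of (15) completes (16).

By (16), $z_l\to x$ and $b_l\to b$, where $|b-b_i|\le C_2R(z)<|b_i|/4$. So $b\neq0$. Moreover,

$$|x-z_l|\le2h_l\sup_{m\ge l}|\lambda_m|.$$

Taking $l=i$ gives $|x-z|\le h_i$ and $|b|(|x-z|/h_i)^\nu\le4C_2R(z)$. Since $e_m(z)\to0$, we also have $|x-z_l|=o(h_l)$.

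It remains to check (1). On $[x-h_l,x+h_l]$, the function $g_l-b_l(\cdot-z_l)_+^s$ is in $\mathcal P_s$. By (7), the left side of (1), with size $b$ and $h=h_l$, is at most

$$\|g_o-g_l\|_2+Ch_l^{s+1/2}\big\{|b_l-b|+|b|(|x-z_l|/h_l)^\nu\big\}=o(h_l^{s+1/2}).$$

The left side of (1) increases with $h$, so (1) holds. □

To prove Theorems 1 and 3, apply Lemma 4 with $\mathcal T_K=\mathcal S_K$. This gives the splines required in Lemma 5. If (a) fails, then $u(g_o)=s+1/2<t$ and Lemma 6 applies. If $g_o$ had no break point of order $s$, every knot would be of type (I). Then (10) and (13) would give $\omega_r(g_o,\delta_i)\le C2^{-it}$, which is (a). So (b) holds. □

4.2. *Proof of Theorems 2 and 4.* Let $\mathcal G(K)$ be the union of the $\mathcal G_j$ with $\kappa_j\le K$. There are at most $K^3$ such indices. By (2),

$$(17)\qquad \Pi(\mathcal G(K))\ge1-Ce^{-cK}.$$

Also $\mathcal G(K)\subset\mathcal S_K$. The next three lemmas relate $t^*(g_o)$ to approximation from $\mathcal G(K)$, in both models.

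LEMMA 7. *If $g^*\in\mathcal G(K)$ and $0<\varepsilon\le1/2$, then*

$$\Pi(\|g-g^*\|_\infty\le\varepsilon)\ge\exp\{-CK\log(1/\varepsilon)\}.$$

PROOF. Let $g^*\in\mathcal G_j$, where $j=(k,q,L)$ and $\kappa_j\le K$.

In regression, put $\delta=\varepsilon/(2M+1)$. The set $(1-\delta)g^*+\delta\mathcal G_j$ lies in $\mathcal G_j$ and is within $\varepsilon$ of $g^*$ in sup norm. Its $\pi_j$-probability is $\delta^{k+q-1}$.

In density estimation, put $j'=(k,q,L+1)$ and $\delta=\varepsilon/(2L+2)$. Consider the map

$$g\mapsto g^*+\delta g-\log\int e^{g^*+\delta g}.$$

The last term is at most $\delta\|g\|_\infty$ in absolute value. So the map sends $\mathcal G_{j'}$ into itself, and its image is within $\varepsilon$ of $g^*$ in sup norm. In centered coefficients it is a dilation by $\delta$ followed by a translation. The image therefore has $\pi_{j'}$-probability $\delta^{k+q-2}$.

The result follows from (2), using $(k+q)\log(2L+2)\le C\kappa_j$ in density estimation. □

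We use the following form of Theorem 2.1 of Ghosal and van der Vaart (2001).

FACT 1. For i.i.d. observations, let $\tilde\varepsilon_n\le\bar\varepsilon_n\to0$ with $n\tilde\varepsilon_n^2\to\infty$. Suppose that there are constants $c_1,c_2>0$ and sets of densities $\mathcal F_n$ such that:

- the logarithm of the Hellinger $\bar\varepsilon_n$-packing number of $\mathcal F_n$ is at most $c_1n\bar\varepsilon_n^2$;
- $\Pi(\mathcal F_n^c)\le\exp\{-(c_2+4)n\tilde\varepsilon_n^2\}$;
- with prior probability at least $\exp(-c_2n\tilde\varepsilon_n^2)$, the Kullback–Leibler divergence and the second moment of the log likelihood ratio are both at most $\tilde\varepsilon_n^2$.

Then $\bar\varepsilon_n$ is a rate in Hellinger distance.

LEMMA 8. *Let $v>0$. Suppose that for all large $K$ there is $g_K\in\mathcal G(K)$ with $\|g_K\|_\infty\le C$ and $\|g_K-g_o\|_2\le CK^{-v}$. Then $t^*(g_o)\ge v$.*

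PROOF. Put $K_n=n^{1/(1+2v)}$, $\tilde\varepsilon_n=K_n^{-v}\sqrt{\log n}$ and $\bar\varepsilon_n=K_n^{-v}\log n$. Lemma 7 at $g_{K_n}$, with $\varepsilon=K_n^{-v}$, gives the third condition of Fact 1. By (17), the second holds for $\mathcal F_n=\mathcal G(K')$, where $K'=CK_n\log n$ and $C$ is large.

Each model in $\mathcal G(K')$ lies in a sup norm ball of radius $K'$ in a space of dimension at most $K'$. So $\mathcal G(K')$ is covered by $K'^3(3K'n)^{K'}$ sup norm balls of radius $1/n$. The members of $\mathcal G(K')$ in any one ball are within Hellinger distance $C/n$ of each other. This gives the first condition.

Thus $\bar\varepsilon_n$ is a Hellinger rate. In regression it is also an $L_2$ rate, since all the functions are bounded by $M$. □

LEMMA 9. *If $0<t'<t^*(g_o)$, then $\operatorname{dist}(g_o,\mathcal G(K))=O(K^{-t'})$.*

PROOF. In regression this follows from Lemma 4 and (17). In density estimation the prior is not uniformly bounded, so we need a truncation. Put $M_0=\|g_o\|_\infty$ and $M_1=2M_0+3$. We claim that if $g\in\mathcal G(K)$ and $d(g,g_o)\le\varepsilon$, there is $g'$ with

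$$(18)\qquad g'\in\mathcal G(CK),\qquad\|g'\|_\infty\le M_1-1,\qquad\|g'-g_o\|_2\le C\varepsilon.$$

If $\|g\|_\infty\le M_0+2$, take $g'=g$. Otherwise, let $(k,q,L)$ be an index for $g$ with $\kappa_{(k,q,L)}\le K$. Either $g$ is constant on cells of length $1/k$, or it is $L$-Lipschitz. In both cases $|g|\ge M_0+1$ on an interval of length $1/K$, so $\varepsilon^2\ge c/K$.

Let $\bar g$ be $g$ truncated at $\pm M_0$. Truncation decreases $|e^{g/2}-e^{g_o/2}|$, so $\|\bar g-g_o\|_2\le C\varepsilon$. If $q=1$, put $\tilde g=\bar g$.

If $q\ge2$, we use the variation diminishing property: a spline has no more sign changes than its sequence of B-spline coefficients [Schumaker (1981), Chapter 4]. Applied to $Dg$, it shows that $g$ has at most $k+q$ intervals of monotonicity. Hence, by (3),

$$\|D\bar g\|_2^2\le L\|D\bar g\|_1\le2M_0L(k+q)\le2M_0K.$$

Let $\tilde g$ be the step function obtained by averaging $\bar g$ over $\lceil K\rceil$ equal cells. By Poincaré's inequality, $\|\tilde g-\bar g\|_2\le CK^{-1/2}\le C\varepsilon$. In both cases, (6) shows that $g'=\tilde g-\log\int e^{\tilde g}$ satisfies (18).

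Now choose $t>t'$ such that $\varepsilon_n=n^{-t/(1+2t)}$ is a rate, and fix $\delta>0$. We prove (9) again, this time with

$$n_{i+1}=\lceil n_i^{1+\delta}\rceil,\qquad y_i=Hn_i^{\beta+\delta},\qquad H\ge1.$$

Suppose that (9) holds for $i$. By (8), Lemma 3 and (17), the set $\{d(g,g_o)\le M_2\varepsilon_{n_i}\}$ meets $\mathcal G(Cy_i)$. Then (18) and Lemma 7 give

$$(19)\qquad \operatorname{dist}(g_o,\mathcal G(C_3y_i))\le C_3\varepsilon_{n_i},\qquad \Pi(\mathcal B(C_3\varepsilon_{n_i}))\ge\exp(-C_3y_i\log n_i).$$

Here $C_3$ does not depend on $H$, on $i$ or on the choice of a large $n_0$.

Choose $n_0$ so large that $C_3\log n\le n^{\delta\beta}$ for $n\ge n_0$. Then $C_3y_i\log n_i\le y_{i+1}$. Next choose $H\ge2C_3^2$ so large that (9) holds for $i=0$. Then

$$n_{i+1}C_3^2\varepsilon_{n_i}^2\le2C_3^2n_i^{\beta+\delta}\le y_{i+1}.$$

So (19) implies (9) for $i+1$, and (19) holds for all $i$. By monotonicity in $K$,

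$$\operatorname{dist}(g_o,\mathcal G(K))\le CK^{-t\beta/\{(\beta+\delta)(1+\delta)\}}$$

for large $K$. Taking $\delta$ small completes the proof. □

To bound $t^*(g_o)$ from below, we need two standard results. They are Jackson's inequality for splines [DeVore and Lorentz (1993), Chapter 7] and the Besov embedding [Giné and Nickl (2016), Section 4.3].

FACT 2. For $g\in L_2[0,1]$, we have $\operatorname{dist}(g,S_{k,q})\le C_q\,\omega_q(g,1/k)$. If $v-1/2$ is positive and not an integer, then $B^v_{2,\infty}$ is contained in the Hölder space $C^{v-1/2}[0,1]$.

Let $0<v<u=u(g_o)$ with $2v\notin\mathbb Z$, and let $q=\lceil v\rceil$. Put

$$\theta=0\ \text{ if }q=1,\qquad\theta=(q-1/2-v)_+\ \text{ if }q\ge2.$$

Let $Q_k$ be the $L_2$ projection of $g_o$ on $S_{k,q}$. By Fact 2, $\|Q_k-g_o\|_2\le Ck^{-v}$. We check the constraints in the definition of $\mathcal G_j$.

If $q=1$, then $Q_k$ consists of cell averages, so $\|Q_k\|_\infty\le\|g_o\|_\infty$.

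If $q\ge2$, consider a cell $I$. By Fact 2, a Taylor polynomial $P$ of $g_o$, of degree less than $q$ and with bounded coefficients, satisfies $|g_o-P|\le Ck^{1/2-v}$ on $I$. Hence $\|Q_k-P\|_{L_2(I)}\le Ck^{-v}$. By rescaling and the equivalence of norms on $\mathcal P_{q-1}$,

$$|D^r(Q_k-P)|\le Ck^{r+1/2-v}\quad\text{on }I,\qquad0\le r<q.$$

So $Q_k\to g_o$ uniformly, and $\max_{r<q}\|D^rQ_k\|_\infty\le Ck^\theta$.

In regression put $g_k=Q_k$, which is bounded by $M$ for large $k$. In density estimation put $g_k=Q_k-\log\int e^{Q_k}$. By (6), for large $k$,

$$(20)\qquad g_k\in\mathcal G_{(k,q,L)}\text{ with }L\le Ck^\theta,\qquad\|g_k\|_\infty\le C,\qquad\|g_k-g_o\|_2\le C\operatorname{dist}(g_o,S_{k,q}).$$

Since $\theta<1/2$, this index has $\kappa_j\le Ck$ in regression and $\kappa_j\le Ck^{1+\theta}$ in density estimation. Lemma 8 gives $t^*(g_o)\ge v$ and $t^*(g_o)\ge v/(1+\theta)$, respectively.

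Letting $v\uparrow u$ gives $t^*(g_o)\ge u$ in regression and in case (iii) of Theorem 2. For $u=\infty$ use $v=q-1/4$ with $q\to\infty$; for $u=0$ there is nothing to prove. In case (ii), the two limits $v\uparrow u$ and $v\uparrow r$ give $t^*(g_o)\ge\tau(u)$.

Now let $u=s+1/2$. We show that

$$(21)\qquad \operatorname{dist}(g_o,S_{k,s+1})\le CE_s(g_o,k).$$

Let $F$ be $k$-admissible. For $x\in F$, let $z$ be the multiple of $1/k$ with $-1/2\le k(x-z)<1/2$. Let $\ell_0,\ldots,\ell_s$ be the Lagrange polynomials for the nodes $z_l=z+l/k$, $0\le l\le s$, and put

$$\phi_x=(\cdot-x)_+^s-\sum_{l=0}^s\ell_l(x)(\cdot-z_l)_+^s.$$

The sum, restricted to $[0,1]$, is in $S_{k,s+1}$. Interpolation reproduces the polynomial $x\mapsto(y-x)^s$, so $\phi_x(y)=0$ unless $|y-z|\le(s+1)/k$. Since $\ell_l(x)=1\{l=0\}+O(\langle kx\rangle)$, (7) gives

$$\|\phi_x\|_2\le Ck^{-s-1/2}\langle kx\rangle^\nu.$$

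By admissibility, the supports of the $\phi_x$ have bounded overlap. So $\|\sum_{x\in F}b(x)\phi_x\|_2$ is at most a constant times the second term in (4). Applying Fact 2 to $g_o^F$ gives (21).

Every $k\le K$ has a multiple $k'\in(K/2,K]$, and $S_{k,s+1}\subset S_{k',s+1}$. So for $0<w<v_s(g_o)$ and large $K$, some $k\in(K/2,K]$ has $\operatorname{dist}(g_o,S_{k,s+1})\le CK^{-w}$. Use (20) with $s<v<s+1/2$, so that $q=s+1$. Lemma 8 gives $t^*(g_o)\ge w/(1+\theta)$. As $v\uparrow u$ we have $\theta\to0$. Hence $t^*(g_o)\ge v_s(g_o)$ in both models.

It remains to bound $t^*(g_o)$ from above. Suppose that $u<t<t^*(g_o)$ with $t-1/2\notin\mathbb Z$. By Lemma 9, there are $g_i\in\mathcal G(2^i)$ with $\|g_i-g_o\|_2\le C2^{-it}$. By Lemma 5, $u=s+1/2$ for an integer $s$, and $g_i$ has order $s+1$ for large $i$. This proves $t^*(g_o)\le u$ whenever $u$ is not of this form.

For $u=s+1/2$ we already know that $v_s(g_o)\ge u$, so it suffices to show that $v_s(g_o)\ge t$. Passing to a multiple of the number of cells, we have $g_i\in S_{k,s+1}$ for some $k\in(2^{i-1},2^i]$. Apply Lemma 6, and let $F$ consist of the points $x(z)$ for the knots of type (II). Since $|x(z)-z|\le h_i\le1/(8k)$, the set $F$ is $k$-admissible, and

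$$\langle kx(z)\rangle=k|x(z)-z|\le|x(z)-z|/h_i.$$

By (II) and (13), the second term in (4) is at most $C2^{-it}$.

For the first term, write

$$g_o^F=(g_o-g_i)+P_i+\sum_{z\in Z_i}\chi_z.$$

Here $\chi_z=b_i(z)(\cdot-z)_+^s$ for a knot of type (I). For a knot of type (II), with $x=x(z)$,

$$\chi_z=b_i(z)(\cdot-z)_+^s-b(x)(\cdot-x)_+^s.$$

By Lemma 6 and (7), the $L_2$ norm of $\chi_z$ on $[z-(s+2)/k,z+(s+2)/k]$ is at most $Ck^{-s-1/2}R(z)$. For $h\le1/k$, the function $\Delta_h^{s+1}\chi_z$ vanishes outside $[z-(s+2)/k,z+1/k]$. So its $L_2$ norm obeys a bound of the same form. These supports have bounded overlap, and (13) gives

$$\omega_{s+1}(g_o^F,1/k)\le C\|g_o-g_i\|_2+Ck^{-s-1/2}\Big(\sum_zR(z)^2\Big)^{1/2}\le C2^{-it}.$$

Thus $\min_{k\le2^i}E_s(g_o,k)\le C2^{-it}$ for all large $i$, and $v_s(g_o)\ge t$. □

4.3. *Proof of Lemma 1.* Put $\gamma=u-1/2$, which is not an integer. The function $\Delta_1^{r+1}y^\gamma$ is nonzero and square integrable on $(0,\infty)$. By rescaling, $\omega_{r+1}(g_o,h)$ is of exact order $h^u$. So $u(g_o)=u$.

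By Theorem 2(ii) and Lemma 9, it suffices to prove that

$$(22)\qquad \operatorname{dist}(g_o,\mathcal G(K))\ge cK^{-\tau(u)}.$$

Let $g\in\mathcal G_{(k,q,L)}$ with $(k+q)(q+L)\le K$. Put $\varepsilon=\|g-g_o\|_2$ and $\theta=r+1/2-u$.

Suppose first that $q\le r$. On $[1/2,1]$ we have $|D^qg_o|\ge c$. Divide this interval into $k$ cells of length $1/(2k)$, on each of which $g$ is a polynomial of degree less than $q$. With $h=1/(4qk)$, the mean value theorem for differences gives $|\Delta_h^q(g_o-g)|\ge ch^q$ on the left half of each cell. Hence $\varepsilon\ge ck^{-q}\ge cK^{-r}$.

For larger $q$, let $m\in\{r,r+1\}$ with $m<q$. On $[0,h]$, the distance from $g_o$ to $\mathcal P_{m-1}$ is $c_mh^u$, with $c_m>0$. By Taylor's theorem, the distance from $g$ to $\mathcal P_{m-1}$ is at most $Lh^{m+1/2}$. Choose $h\le1$ so that $Lh^{m+1/2-u}=\min(1,c_m/2)$. Then $\varepsilon\ge c_mh^u/2$, which gives

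$$(23)\qquad L\ge c\,\varepsilon^{-(m+1/2-u)/u}.$$

If $q\ge r+2$, take $m=r+1$ in (23). This gives $K\ge L\ge c\varepsilon^{-(1+\theta)/u}$.

If $q=r+1$, take $m=r$. This gives $L\ge c\varepsilon^{-\theta/u}$. In this case $g$ is also in $\mathcal P_r$ on $[0,1/k]$, so $\varepsilon\ge ck^{-u}$. Hence $K\ge kL\ge c\varepsilon^{-(1+\theta)/u}$ again.

In all cases $\varepsilon\ge c\min(K^{-r},K^{-u/(1+\theta)})$, which is (22). □

4.4. *Proof of Lemma 2.* The exponents $u$ and $v_0$ are unchanged by scaling, so we compute them for $G=G_{p_1}+\cdots+G_{p_J}$. This function is bounded and increasing and has a jump. So $\omega_1(G,h)$ is of exact order $h^{1/2}$, and $u(G)=1/2$. Its break points of order $0$ are the fractions $a/p^l$ in lowest terms, with $p\in\{p_1,\ldots,p_J\}$, and their sizes are $p^{-\alpha l}$. By Theorem 4, it suffices to show that $\min_{k\le K}E_0(G,k)$ is of exact order $K^{-1/2-(\alpha-1/2)/J}$.

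For the upper bound, let $p^{m_p}$ be the largest power of $p$ not exceeding $K^{1/J}$. Put $k=\prod_pp^{m_p}$, so that $cK\le k\le K$. Let $F$ consist of the break points $a/p^l$ with $l\le m_p$. They are distinct multiples of $1/k$, so $F$ is $k$-admissible and the second term in (4) vanishes.

The number of jumps of $G_{p,l}$ in $(y,y+h]$ is at most $1+hp^l$, and its integral over $y$ is at most $hp^l$. Therefore

$$\omega_1(G_{p,l},h)\le p^{-\alpha l}\{(hp^l)^{1/2}+hp^l\}.$$

Take $h=1/k$ and sum over $l>m_p$. Since $\alpha>1$ and $p^{m_p}\le k$,

$$\omega_1(G^F,1/k)\le Ck^{-1/2}\sum_pp^{-m_p(\alpha-1/2)}\le CK^{-1/2-(\alpha-1/2)/J}.$$

For the lower bound, let $k\le K$ and let $F$ be $k$-admissible. For at least one of the primes $p$, the highest power $p^m$ dividing $k$ is at most $K^{1/J}$. Consider the break points $x=a/p^{m+1}$ with $p\nmid a$. There are at least $p^m$ of them, and each has $\langle kx\rangle\ge1/p$. Their distances from each other and from $0$ and $1$ are at least $h=1/(pk)$.

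If such a point $x$ is in $F$, it contributes at least $hb(x)^2$ to the square of the second term in (4). If it is not in $F$, then $\Delta_h^1G^F\ge b(x)$ on $(x-h,x)$, because $G^F$ is increasing. It then contributes at least $hb(x)^2$ to the square of the first term. Hence

$$E_0(G,k)^2\ge\frac{p^m\,p^{-2\alpha(m+1)}}{pk}\ge cK^{-1-(2\alpha-1)/J}.\qquad\square$$

## REFERENCES

Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* **40** 549–570.

Autin, F., Le Pennec, E., Loubes, J. M. and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.* **31** 195–229.

Belitser, E. and Serra, P. (2014). Adaptive priors based on splines with random knots. *Bayesian Anal.* **9** 859–882.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

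DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

DeVore, R. and Richards, F. (1973). Saturation and inverse theorems for spline approximation. In *Spline Functions and Approximation Theory* 73–82. Birkhäuser, Basel.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* **44** 318–345.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Ghosal, S., Lember, J. and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2** 63–89.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge Univ. Press.

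Huang, T.-M. (2004). Convergence rates for posterior distributions and adaptive estimation. *Ann. Statist.* **32** 1556–1593.

Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test* **9** 283–344.

Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** 2155–2179.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Statist.* **42** 1194–1213.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

van der Pas, S. and Ročková, V. (2017). Bayesian dyadic trees and histograms for regression. *Advances in Neural Information Processing Systems* **30**.
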